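\documentclass[twocolumn,aps,prb]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\rhohat}{\hat\rho}
\newcommand{\eps}{\epsilon}
\def\Id{1\!\mathrm{l}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp thresholds for likelihood-ratio error bars in quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{A likelihood ratio (LR) confidence region keeps every state whose log likelihood ratio is below a threshold. How high must the threshold be, if we know only that $N$ copies of a $d$-dimensional system were measured one at a time, with settings chosen in advance? I show that for large $d$ the answer is $4N\log(1+\sqrt{d/N})$ when $N\ll d^3$, and $d^2$ when $N\geq4d^3$. Both leading constants are exact. The $\chi^2$ threshold, which has been treated as an optimistic floor, is therefore a \emph{ceiling} to leading order, and with fewer than about $d^3/16$ copies a rigorous threshold lies below it. The upper bounds are explicit and hold for all states, settings and sample sizes.}

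Blume-Kohout \cite{RBK} proposed reporting the result of tomography as a region. Given the likelihood $\cL$, one keeps every state $\sigma$ for which
$$\lambda(\sigma)=2\log\left[\max_{\sigma'}\cL(\sigma')/\cL(\sigma)\right]$$
is at most a threshold. That one number controls both the validity of the region and its size.

Ref.~\cite{RBK} brackets the threshold. Its lower end is the quantile of a $\chi^2_k$ variable \cite{Wilks}, where $k$ counts the independent observables measured. This is about $d^2$ for complete tomography. Its upper end is either a proven bound of about $2d^2\log N$ or an announced bound of about $k\log k$. All three numbers charge for every parameter. But a density matrix is positive, and positivity limits how well its $d^2$ parameters can fit noise. This suggests asking what threshold is really needed for a given $N$ and $d$.

\begin{definition}
A \textbf{standard experiment} measures $N$ copies of a $d$-dimensional state $\rho$, $d\geq2$. Each copy has its own POVM, with finitely many outcomes, fixed in advance. The \textbf{universal threshold} $\lambda^*_\alpha(N,d)$ is the least $t$ such that $\Pr(\lambda(\rho)\leq t)\geq\alpha$ for every standard experiment and every $\rho$.
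\end{definition}

Settings drawn at random, independently of the outcomes, are covered by conditioning on them. Throughout, logarithms are natural, $\lambda$ means $\lambda(\rho)$, and
\begin{equation}
\Lambda=4N\log\left(1+\sqrt{d/N}\right)\leq4\sqrt{Nd}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, and let $d\to\infty$ with $N=N(d)\geq1$.
\begin{enumerate}
\item If $N/d^3\to0$, then $\lambda^*_\alpha/\Lambda\to1$.
\item If $N\geq4d^3$, then $\lambda^*_\alpha/d^2\to1$.
\item For any $N(d)$, all limit points of $\lambda^*_\alpha/\min(\Lambda,d^2)$ lie in $[0.478,1]$.
\end{enumerate}
\end{theorem}

The gain over known thresholds is visible at laboratory sizes. Table~\ref{tab} compares them for an experiment the size of the eight-ion tomography of Ref.~\cite{Haffner}. The threshold proved here is lower than the $\chi^2$ value, which Ref.~\cite{RBK} uses to define an ``inner bound'' on the region.

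\begin{table}[b]
\begin{tabular}{lr}
\hline
Source of threshold & Value\\
\hline
Lemma 1 of Ref.~\cite{RBK} & $1.8\times10^6$\\
Bound announced in Ref.~\cite{RBK} & $8.9\times10^5$\\
Regret bound of Ref.~\cite{Lin} & $1.2\times10^5$\\
$\chi^2$ approximation & $6.6\times10^4$\\
Theorem \ref{thm:few} & $5.2\times10^4$\\
\hline
\end{tabular}
\caption{Thresholds for $99\%$ confidence, with $d=256$, $k=d^2-1$ and $N=656{,}100$.}
\label{tab}
\end{table}

After setting up one tool, I take three questions in turn. Why is $\Lambda$ enough? Why is $d^2$ enough? And could anything smaller work? The closing discussion covers what this means for the regions, how it relates to earlier work, and what is left open.

\section{Hedged states}

Write $\ev{B}{\sigma}=\Tr(B\sigma)$, and let $A_i$ be the effect observed on copy $i$. The $A_i$ are independent, and $\cL(\sigma)=\prod_i\ev{A_i}{\sigma}$. Let $\rhohat$ be a maximizer of $\cL$. For any fixed state $\sigma$, the probabilities of a POVM sum to one, so
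\begin{equation}\label{eq:fair}
\E\left[\ev{A_i}{\sigma}/\ev{A_i}{\rho}\right]\leq1.
\end{equation}

The state $\rhohat$ is awkward to analyze, because one observation can move it a long way. The \emph{hedged} maximum likelihood state \cite{Hedged} is better behaved. I use it only in the proofs; the regions remain ordinary LR regions.

Call a finitely supported measure $\nu$ on nonzero positive semidefinite matrices a \emph{list}. For a hedging strength $r>0$, put
$$H_\nu(\sigma)=\int\log\ev{B}{\sigma}\,d\nu(B)+r\log\det\sigma .$$
This function is strictly concave and tends to $-\infty$ at the boundary of state space. So it has a unique maximizer $\Sigma_\nu>0$ among states. Call the maximum $\Phi(\nu)$. The derivative at $\Sigma_\nu$ toward any state $\sigma$ vanishes:
\begin{equation}\label{eq:stat}
\int\left(\frac{\ev{B}{\sigma}}{\ev{B}{\Sigma_\nu}}-1\right)d\nu+r\,\Tr(\Sigma_\nu^{-1}\sigma)=rd.
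\end{equation}
In particular, the integral is at most $rd$. The cost of hedging scales with $d$, although there are $d^2$ parameters. Both upper bounds come from this fact.

Now add a list $\mu$ of total mass one. Let $\Sigma=\Sigma_\nu$ and $\Sigma'=\Sigma_{\nu+\mu}$. Let $e^{\zeta_a}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and define
$$\eps=\max_a|\zeta_a|,\qquad z(B)=\log\frac{\ev{B}{\Sigma'}}{\ev{B}{\Sigma}}.$$
Since $e^{-\eps}\Sigma\leq\Sigma'\leq e^\eps\Sigma$, we have $|z(B)|\leq\eps$. The \emph{gain} from refitting is
$$\Gamma(\mu)=\Phi(\nu+\mu)-\Phi(\nu)-\int\log\ev{B}{\Sigma}\,d\mu .$$
The optimality of $\Sigma'$ and of $\Sigma$ gives $0\leq\Gamma(\mu)\leq\int z\,d\mu$. Finally, put $c(z)=e^z+e^{-z}-2\geq z^2$.

\begin{lemma}\label{lem:step}
We have $e^\eps\leq1+1/r$. Moreover,
\begin{gather}
Q:=\int c(z)\,d\nu+r\sum_ac(\zeta_a)=\int(1-e^{-z})\,d\mu,\label{eq:Q}\\
\left|2\Gamma(\mu)-2\int z\,d\mu+Q\right|\leq\eps^2/3.\label{eq:gain}
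\end{gather}
\end{lemma}
\begin{proof}
Apply Eq.~\eqref{eq:stat} to $\nu$ with $\sigma=\Sigma'$, and to $\nu+\mu$ with $\sigma=\Sigma$:
\begin{gather}
\int(e^z-1)\,d\nu+r\sum_a(e^{\zeta_a}-1)=0,\label{eq:one}\\
\int(e^{-z}-1)\,d(\nu+\mu)+r\sum_a(e^{-\zeta_a}-1)=0.\nonumber
\end{gather}
Their sum is Eq.~\eqref{eq:Q}. It implies $rc(\eps)\leq Q\leq1-e^{-\eps}$. Because $c(\eps)=(e^\eps-1)(1-e^{-\eps})$, the first claim follows.

Next, $\Gamma(\mu)-\int z\,d\mu=\int z\,d\nu+r\sum_a\zeta_a$. Subtract Eq.~\eqref{eq:one} from the right side, and use
$$e^z-1-z=\tfrac12c(z)+(\sinh z-z).$$
Comparing power series gives $|\sinh z-z|\leq|z|c(z)/6$. So the left side of Eq.~\eqref{eq:gain} is at most $\eps Q/3\leq\eps^2/3$.
\end{proof}

\section{The threshold for few copies}

\begin{theorem}\label{thm:few}
In every standard experiment, for every $\rho$ and $0\leq s\leq1$,
\begin{equation}\label{eq:mgf}
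\log\E e^{s\lambda/2}\leq\Lambda\left(1-\sqrt{1-s}\right).
\end{equation}
Hence $\E\lambda\leq\Lambda$, and for $t\geq\Lambda$,
\begin{equation}\label{eq:tail}
\Pr(\lambda\geq t)\leq\exp\left[-\frac{(t-\Lambda)^2}{2t}\right].
\end{equation}
So $\Lambda+x+\sqrt{2\Lambda x+x^2}$, with $x=\log\frac1{1-\alpha}$, is a valid threshold at confidence $\alpha$.
\end{theorem}

The idea is that a hedged state which has not seen an outcome predicts it almost as well, on average, as $\rhohat$ does.

\begin{proof}
Fix the data and a set $T$ of $n$ copies, and take $r=\sqrt{n/d}$. Let $\Sigma_T$ be the hedged state for the outcomes in $T$, and let $\Sigma_{T\setminus i}$ omit outcome $i$, with the same $r$. Lemma~\ref{lem:step} gives $\Sigma_T\leq(1+1/r)\Sigma_{T\setminus i}$. Combining this with Eq.~\eqref{eq:stat},
\begin{align}
\frac1n\sum_{i\in T}\frac{\ev{A_i}{\rhohat}}{\ev{A_i}{\Sigma_{T\setminus i}}}
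&\leq\left(1+\frac1r\right)\left(1+\frac{rd}n\right)\nonumber\\
&=\left(1+\sqrt{d/n}\right)^2.\label{eq:loo}
\end{align}

Now put the copies in a uniformly random order $i_1,\dots,i_N$, and write $\E_o$ for the average over orders. Let $\sigma_n$ be the hedged state for copies $i_1,\dots,i_{n-1}$ with strength $\sqrt{n/d}$, and let
$$Y_n=\ev{A_{i_n}}{\sigma_n}/\ev{A_{i_n}}{\rho}.$$
The index $i_n$ is uniform on all the copies. Given the set $T=\{i_1,\dots,i_n\}$, it is uniform on $T$. So Eq.~\eqref{eq:loo} and Jensen's inequality give
\begin{align*}
\frac\lambda{2N}&=\E_o\log\frac{\ev{A_{i_n}}{\rhohat}}{\ev{A_{i_n}}{\rho}}\\
&\leq\E_o\log Y_n+2\log\left(1+\sqrt{d/n}\right).
\end{align*}
By concavity of the logarithm, the last term is at most $\Lambda/(2\sqrt{Nn})$. Sum over the $j$ largest values of $n$, exponentiate, and use Jensen's inequality again:
$$e^{j\lambda/2N}\leq\exp\Bigg[\sum_{n>N-j}\frac{\Lambda}{2\sqrt{Nn}}\Bigg]\,\E_o\prod_{n>N-j}Y_n .$$

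For a fixed order, $A_{i_n}$ is independent of the earlier outcomes, which determine $\sigma_n$. By Eq.~\eqref{eq:fair}, the product of the $Y_n$ has expectation at most one over the data. This bounds $\log\E e^{s\lambda/2}$ at $s=j/N$. That function of $s$ is convex, so linear interpolation gives, for all $s\in[0,1]$,
$$\log\E e^{s\lambda/2}\leq\int_{N(1-s)}^N\frac{\Lambda\,du}{2\sqrt{N\lceil u\rceil}}\leq\Lambda\left(1-\sqrt{1-s}\right).$$
The derivative at $s=0$ bounds the mean. Markov's inequality with $\sqrt{1-s}=\Lambda/t$ gives Eq.~\eqref{eq:tail}.
\end{proof}

Taking $s=1$ and $\rho>0$ shows that
$$\sum_{\text{datasets }D}\max_\sigma\Pr(D|\sigma)\leq e^{4\sqrt{Nd}}.$$
This is the sum that Lemma 1 of Ref.~\cite{RBK} bounds by $N^{d^2-1}$.

\section{The threshold for many copies}

Once $N$ exceeds about $d^3/16$, we need a bound that stops growing. Let $k\leq d^2-1$ be the dimension of the span of the traceless parts of all the effects in the experiment.

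\begin{theorem}\label{thm:many}
Put $K=k+10d\log(d+1)$. In every standard experiment, for every $\rho$ and $N$, we have $\E\lambda\leq(1+1/d)K$. For every $x>0$, with probability at least $1-2e^{-x}$,
$$\lambda\leq\left(1+\frac1d\right)\left[K+10+18\sqrt{(k+d)x}+5x\right].$$
\end{theorem}

The point is the coefficient of $k$, which tends to one. Linearity of the Born rule cannot explain it. For example, $k$ fair coins, each modeled with its own bias and tossed once, also form a linear model, and there $\lambda=2k\log2\approx1.39k$. Such excesses come from individual observations that have a large influence on the fit. Hedging removes them, and in quantum tomography its cost is negligible next to $d^2$.

Fix $r=5$ from here on, so that $\eps\leq\log(6/5)<3/16$ in Lemma~\ref{lem:step}. For a list $\nu$ and traceless Hermitian $\Delta$, define
$$J_\nu(\Delta)=\int\left(\frac{\Tr B\Delta}{\ev{B}{\Sigma_\nu}}\right)^2d\nu(B).$$
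The \emph{leverage} of an effect $B$ in the support of $\nu$ is
$$h_\nu(B)=\sup_\Delta\left[2\,\frac{\Tr B\Delta}{\ev{B}{\Sigma_\nu}}-J_\nu(\Delta)\right].$$
In coordinates, let $y_B$ represent $\Delta\mapsto\Tr B\Delta/\ev{B}{\Sigma_\nu}$. Then $J_\nu=\int y_By_B^T\,d\nu$ and $h_\nu(B)=y_B^TJ_\nu^+y_B$, where $J_\nu^+$ is the pseudoinverse. So for any list of effects from the experiment,
\begin{equation}\label{eq:lev}
\int h_\nu\,d\nu=\operatorname{rank}J_\nu\leq k.
\end{equation}

In a Gaussian model, twice the gain from an observation would be approximately its leverage. The next lemma says that hedging absorbs the whole error of this approximation.

\begin{lemma}\label{lem:lev}
Let $\nu$ be a list, $P$ a list of mass one, and $B$ an effect in the support of $P$. Then
$$2\Gamma(\delta_B)-2\Gamma(P)\leq\min\left\{h_{\nu+\delta_B}(B),\,h_{\nu+P}(B)\right\}.$$
Also, the value $z(B)$ for $\mu=\delta_B$ satisfies $0\leq z(B)\leq\frac65h_{\nu+\delta_B}(B)$.
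\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:step} with $\mu=\delta_B$. Write $z_0=z(B)$, $v=1-e^{-z_0}=Q$ and $\Delta=\Sigma'-\Sigma$. Then $0\leq v\leq z_0\leq\eps$ and $z_0-v\leq\eps^2/2$. By Eq.~\eqref{eq:gain},
\begin{equation}\label{eq:G}
2\Gamma(\delta_B)\leq2z_0-v+\tfrac13\eps^2\leq v+\tfrac43\eps^2.
\end{equation}

For any effect $C$, the squares of $\Tr C\Delta/\ev{C}{\Sigma}$ and $\Tr C\Delta/\ev{C}{\Sigma'}$ equal $e^{\pm z(C)}c(z(C))$. Also $\int c(z)\,d\nu\leq v-5c(\eps)$ by Eq.~\eqref{eq:Q}. So the integral of either square against $\nu$ plus any probability measure is at most
\begin{equation}\label{eq:W}
e^\eps\left(v-4c(\eps)\right)\leq v-3\eps^2.
\end{equation}
Here I used $(e^\eps-1)v\leq e^\eps\eps^2$ and $c(\eps)\geq\eps^2$.

Testing the supremum with $\Delta$ now gives
$$h_{\nu+\delta_B}(B)\geq2v-(v-3\eps^2)=v+3\eps^2.$$
With Eq.~\eqref{eq:G} and $\Gamma(P)\geq0$, this proves the first half of the minimum. It also proves the last claim, since $z_0\leq e^{z_0}v\leq\frac65v$.

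For the second half, let $\eta$ be the value of $\eps$ for $\mu=P$. Then $e^{-\eta}\Sigma\leq\Sigma_{\nu+P}\leq e^\eta\Sigma$. Test with $e^{-3\eta}\Delta$, and use Eq.~\eqref{eq:W} and $\Tr B\Delta/\ev{B}{\Sigma}\geq z_0\geq0$:
$$h_{\nu+P}(B)\geq e^{-4\eta}\left(2z_0-v+3\eps^2\right).$$
The bracket lies between $0$ and $\eps+\frac72\eps^2\leq\frac74\eps$. Since $e^{-4\eta}\geq1-4\eta$, Eq.~\eqref{eq:G} yields
$$h_{\nu+P}(B)\geq2\Gamma(\delta_B)+\tfrac83\eps^2-7\eps\eta .$$
For $\mu=P$, Eq.~\eqref{eq:Q} gives $\int z\,dP\geq Q\geq5\eta^2$, so $2\Gamma(P)\geq\frac{14}3\eta^2$ by Eq.~\eqref{eq:gain}. Finally, $\frac83\eps^2+\frac{14}3\eta^2\geq7\eps\eta$, because $4\cdot\frac83\cdot\frac{14}3>49$.
\end{proof}

Let $L(\sigma)=\log[\cL(\sigma)/\cL(\rho)]$, and consider the hedged statistic
$$U=\max_\sigma\left[L(\sigma)+5\log\det\sigma\right].$$
Let $P_i$ be the law of $A_i$. Let $\tau$ be the hedged state for the list $\sum_iP_i$, that is, for noiseless data.

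\begin{lemma}\label{lem:mean}
$\E U\leq\E L(\tau)+5\log\det\tau+k/2$.
\end{lemma}
\begin{proof}
Reveal each copy independently with probability $\theta$. Put $\nu_i=\delta_{A_i}$ if copy $i$ is revealed and $\nu_i=P_i$ if not. Let $\nu=\sum_i\nu_i$ and $\nu_{-i}=\nu-\nu_i$. The function $f(\theta)=\E\Phi(\nu)$ is a polynomial, and the claim is that $f(1)-f(0)\leq k/2$. We have
\begin{align*}
f'(\theta)&=\sum_i\E\left[\Phi(\nu_{-i}+\delta_{A_i})-\Phi(\nu_{-i}+P_i)\right]\\
&=\sum_i\E\left[\Gamma_i(\delta_{A_i})-\Gamma_i(P_i)\right],
\end{align*}
where $\Gamma_i$ is the gain over $\nu_{-i}$. The remaining terms cancel because $A_i$ has law $P_i$ and is independent of $\nu_{-i}$. Average the two bounds of Lemma~\ref{lem:lev} with weights $\theta$ and $1-\theta$:
\begin{align*}
2f'(\theta)\leq\sum_i\E\big[&\theta\,h_{\nu_{-i}+\delta_{A_i}}(A_i)\\
&+(1-\theta)\,h_{\nu_{-i}+P_i}(A_i)\big].
\end{align*}
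The right side equals $\E\int h_\nu\,d\nu$, which is at most $k$ by Eq.~\eqref{eq:lev}.
\end{proof}

\begin{lemma}\label{lem:conc}
For $0\leq s\leq1/2$,
$$\log\E e^{s(U-\E U)}\leq20(k+d)s^2.$$
\end{lemma}
\begin{proof}
Let $\Sigma$ be the hedged state for all the data. Let $\Sigma_{-i}$ and $U_i$ be the hedged state and statistic with copy $i$ omitted. Define
$$a_i=\frac{\ev{A_i}{\Sigma_{-i}}}{\ev{A_i}{\rho}},\qquad q_i=e^{U-U_i},\qquad b_i=\frac{\ev{A_i}{\Sigma}}{\ev{A_i}{\rho}},$$
and $z_i=\log(b_i/a_i)<3/16$. The bounds $0\leq\Gamma\leq z$ say that $a_i\leq q_i\leq b_i$. By Eq.~\eqref{eq:stat}, Lemma~\ref{lem:lev} and Eq.~\eqref{eq:lev}, every dataset satisfies
\begin{equation}\label{eq:budget}
\sum_i\left(b_i^{-1}-1+4z_i\right)\leq5d+5k.
\end{equation}

Drop the index, and put $y=\log q$ and
\begin{align*}
M&=(q-1)(1-q^{s-1})\\
&=4e^{sy/2}\sinh\tfrac y2\,\sinh\tfrac{(1-s)y}2\geq0.
\end{align*}
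Since $\sinh u/u$ is at least one and increases with $|u|$,
\begin{align}
q^s\log q^s-q^s+1&=y^2\int_0^sue^{uy}\,du\nonumber\\
&\leq s^2y^2e^{sy/2}\,\frac{\sinh(sy/2)}{sy/2}\nonumber\\
&\leq\frac{s^2M}{1-s}\leq2s^2M.\label{eq:M1}
\end{align}
Next, expand $M=q^s(q^{-1}-1)+q-1$. Using $1-a/q\leq\log(q/a)$ and $1-q/b\leq\log(b/q)$,
$$M\leq q^s(b^{-1}-1)+a-1+z\max(q,q^{s-1}).$$
If $\frac14\leq q\leq4$, the maximum is at most $4q^s$. Otherwise, the product form of $M$ shows that it is at most $\frac83M$. Since $\frac83z\leq\frac12$, in either case
\begin{equation}\label{eq:M2}
M\leq2q^s(b^{-1}-1+4z)+2(a-1).
\end{equation}

Write $\Ent(X)=\E X\log X-\E X\log\E X$. For a function of independent variables, $\Ent(X)\leq\sum_i\E\,\Ent_i(X)$, where $\Ent_i$ averages over variable $i$ alone \cite{BLM}. Also $\Ent_i(X)\leq\E_i[X\log X-X+1]$. Apply these facts to $e^{sU}=e^{sU_i}q_i^s$, noting that $U_i$ does not depend on $A_i$ and that $\E_ia_i\leq1$. Equations \eqref{eq:budget}--\eqref{eq:M2} give
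$$\Ent(e^{sU})\leq2s^2\sum_i\E\left[e^{sU_i}M_i\right]\leq20(k+d)s^2\,\E e^{sU}.$$
So $s^{-1}\log\E e^{sU}$ has derivative at most $20(k+d)$. Integrating from $s=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Put $\beta=1/(d+1)$, and evaluate the objective in $U$ at $(1-\beta)\rhohat+\beta\tau\geq\beta\tau$. Concavity of $L$ gives
\begin{equation}\label{eq:mix}
U\geq\tfrac{1-\beta}2\lambda+\beta L(\tau)+5\log\det\tau+5d\log\beta .
\end{equation}
With Lemma~\ref{lem:mean}, this becomes
$$(1-\beta)\lambda\leq K+2(U-\E U)+2\E L(\tau)-2\beta L(\tau).$$
We have $\E L(\tau)\leq0$ by Eq.~\eqref{eq:fair} and Jensen's inequality, so the bound on the mean follows.

For the tail, Eq.~\eqref{eq:stat} for the list $\sum_iP_i$ gives
$$\E e^{-L(\tau)}=\prod_i\E\frac{\ev{A_i}{\rho}}{\ev{A_i}{\tau}}\leq e^{5d}.$$
So $-2\beta L(\tau)\leq2\beta(5d+x)\leq10+x$, except with probability $e^{-x}$. Now use Lemma~\ref{lem:conc} and Markov's inequality, with $s$ the smaller of $1/2$ and $\sqrt{x/[20(k+d)]}$. Except with probability $e^{-x}$,
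\begin{equation}\label{eq:Utail}
U-\E U\leq2\sqrt{20(k+d)x}+2x.
\end{equation}
Adding the two bounds completes the proof.
\end{proof}

\section{Optimality}

Theorems \ref{thm:few} and \ref{thm:many} give all the upper bounds in Theorem~\ref{thm:main}, since $\min(\Lambda,d^2)\to\infty$. The lower bounds come from a single example: the maximally mixed state, measured in random bases.

Take $\rho=\Id/d$ and measure each copy in an independent Haar-random basis. The observed effects project onto independent uniform unit vectors. We may take these to be the normalized columns of a $d\times N$ matrix $Z$ with independent standard complex Gaussian entries. Put $n=\min(N,d)$, and let $m_1,\dots,m_n$ be the nonzero eigenvalues of $ZZ^\dagger/\Tr ZZ^\dagger$.

\begin{lemma}\label{lem:low}
Let $w$ be a probability vector on $\{1,\dots,n\}$, which may depend on $m$, and let $\kappa=\sum_aw_a^2$. Then
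$$\frac{\E[\lambda\,|\,m]}{2N}\geq-\log\sum_a\frac{w_a}{d\,m_a}-\frac\kappa2-\frac{\kappa^2}{12}+\frac1{2n}.$$
\end{lemma}
\begin{proof}
The law of $Z$ is invariant under right multiplication by unitaries. So its $N\times n$ matrix $V$ of right singular vectors can be taken uniformly distributed and independent of $m$. For each $i$, the vector $(|V_{ia}|^2)_a$ is then distributed as a common random multiple of $(\xi_a)_a$, where the $\xi_a$ are independent unit exponentials.

Let $\sigma$ have the left singular vectors of $Z$ as eigenvectors, with eigenvalues $p_a\propto w_a/m_a$. Then
$$\frac{\ev{A_i}{\sigma}}{\ev{A_i}{\rho}}=\frac{d\sum_ap_am_a|V_{ia}|^2}{\sum_am_a|V_{ia}|^2}.$$
Since $\lambda\geq2L(\sigma)$, the left side of the lemma is at least
$$-\log\sum_a\frac{w_a}{d\,m_a}+\E_\xi\log\sum_aw_a\xi_a-\E_\xi\log\sum_am_a\xi_a.$$

Recall that the digamma function obeys $-\frac1{2u}-\frac1{12u^2}\leq\psi(u)-\log u\leq-\frac1{2u}$. By symmetry and concavity, the last expectation is largest for uniform $m$, where it equals $\psi(n)-\log n\leq-1/(2n)$.

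For the other expectation, $u\mapsto u^{-1}\log(1+ut)$ is convex. Jensen's inequality with weights $w_a$ gives
$$\prod_a(1+w_at)^{-1}\leq(1+\kappa t)^{-1/\kappa}.$$
These are the Laplace transforms of $\sum_aw_a\xi_a$ and of a gamma variable with shape $1/\kappa$ and mean one. Because $\log Y=\int_0^\infty(e^{-t}-e^{-tY})\,dt/t$, we get
$$\E_\xi\log\sum_aw_a\xi_a\geq\psi(1/\kappa)+\log\kappa\geq-\frac\kappa2-\frac{\kappa^2}{12}.\qedhere$$
\end{proof}

I need two standard facts about the empirical eigenvalue distribution of $ZZ^\dagger/N$ as $d\to\infty$. Both limits hold weakly, in probability.
\begin{enumerate}
\item If $N/d\to\theta\in(0,\infty)$, it converges to the Marchenko--Pastur law, whose support has upper edge $(1+\theta^{-1/2})^2$ \cite{MP}.
\item If $N/d\to\infty$, the distribution for the matrix $\sqrt{N/d}\,(ZZ^\dagger/N-\Id)$ converges to the semicircle law $d\omega=\frac1{2\pi}\sqrt{4-y^2}\,dy$ on $[-2,2]$ \cite{BaiYin}.
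\end{enumerate}
Since $\Tr ZZ^\dagger/(Nd)=1+O((Nd)^{-1/2})$ in probability, both facts also hold with the numbers $d\,m_a$ in place of the nonzero eigenvalues.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to treat subsequences along which $N/d$ and $N/d^3$ converge in $[0,\infty]$. I first bound $\E\lambda$. Because $\lambda\geq0$, it is enough to apply Lemma~\ref{lem:low} on an event whose probability tends to one.

\emph{Case $N/d\to0$.} The state $\sigma=\frac1N\sum_iA_i$ shows that $\lambda\geq2N\log(d/N)\sim\Lambda$ for every dataset.

\emph{Case $N/d\to\theta\in(0,\infty)$.} Fix a small $\delta>0$. With probability tending to one, at least a constant times $d$ of the indices satisfy $d\,m_a\geq(1+\theta^{-1/2})^2-\delta$. Take $w$ uniform on them, so that $\kappa\to0$. Letting $\delta\to0$ gives $\E\lambda\geq(1-o(1))\Lambda$.

\emph{Case $N/d\to\infty$, with $N=O(d^3)$.} Write $d\,m_a=1+y_a\sqrt{d/N}$. Fix a continuous, compactly supported $g\geq0$ with $\int g\,d\omega=1$, and take $w_a\propto g(y_a)$. In probability,
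\begin{gather*}
\sum_a\frac{w_a}{d\,m_a}=1-\sqrt{d/N}\left(\int yg\,d\omega+o(1)\right),\\
\kappa=\frac1d\left(\int g^2\,d\omega+o(1)\right).
\end{gather*}
Therefore
\begin{align}
\E\lambda\geq{}&2\sqrt{Nd}\int yg\,d\omega-\frac Nd\left(\int g^2\,d\omega-1\right)\nonumber\\
&-o(\sqrt{Nd}).\label{eq:var}
\end{align}
If $N/d^3\to0$, the term proportional to $N/d$ is negligible. Concentrating $g$ near $y=2$ then gives $\E\lambda\geq(4-o(1))\sqrt{Nd}\sim\Lambda$.

If $N=4d^3$, take $g=1+y/2$ on $[-2,2]$. Then $\int yg\,d\omega=\frac12$ and $\int g^2\,d\omega=\frac54$, so $\E\lambda\geq(1-o(1))d^2$.

If $N/d^3\to\gamma\in(0,\frac1{16}]$, take $g=\frac{3\pi}4\max(y,0)$ on $[-2,2]$. Then $\int yg\,d\omega=3\pi/8$ and $\int g^2\,d\omega=9\pi^2/32$. Using $\gamma\leq\sqrt\gamma/4$,
$$\liminf\frac{\E\lambda}\Lambda\geq\frac{3\pi}{16}-\frac1{16}\left(\frac{9\pi^2}{32}-1\right)>0.478.$$

In each case, some \emph{fixed} choice of bases does at least as well as the average. Fix it. It remains to pass from means to quantiles.

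When $N/d^3\to0$, Eq.~\eqref{eq:tail} gives $\E(\lambda-\Lambda)_+=O(\sqrt\Lambda)$. Together with $\E\lambda\geq(1-o(1))\Lambda$, this forces $\E(\Lambda-\lambda)_+=o(\Lambda)$. So $\lambda/\Lambda\to1$ in probability.

When $N$ is of order $d^3$, put $U'=U+5d\log d$. Every state has determinant at most $d^{-d}$, and Eq.~\eqref{eq:mix} also holds with $\rho=\Id/d$ in place of $\tau$. Hence
$$\lambda\geq2U'\geq\tfrac d{d+1}\lambda-10d\log(d+1).$$
By Eq.~\eqref{eq:Utail}, $\E|U'-\E U'|=2\E(U-\E U)_+=O(d)$. So $\lambda\geq\E\lambda-o(d^2)$ with probability tending to one.

Finally, $\lambda^*_\alpha$ is nondecreasing in $N$, because extra copies can be given the trivial POVM $\{\Id\}$. This extends the bound at $N=4d^3$ to all larger $N$, and the bound at $\gamma=\frac1{16}$ to all larger $\gamma$.
\end{proof}

The restriction to single-copy measurements matters. Here is a joint measurement that violates Theorem~\ref{thm:few}.

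\begin{lemma}
There is a joint measurement on $N$ copies of $\Id/d$ for which $\lambda\geq2N\log[d/(3\sqrt N)]$ with probability at least $1-(e/3)^{6\sqrt N}$.
\end{lemma}
\begin{proof}
Use Keyl's measurement \cite{Keyl}. Its outcome is a partition $\mu$ of $N$ and a unitary $W$. Its effect is proportional to the projector onto the highest-weight space for $\mu$, rotated by $W^{\otimes N}$. If $\mu$ has $\ell$ rows, the state $\sigma=W\mathrm{diag}(\mu/N)W^\dagger$ satisfies
$$\frac{\cL(\sigma)}{\cL(\Id/d)}=d^N\prod_a(\mu_a/N)^{\mu_a}\geq(d/\ell)^N.$$
Under $\Id/d$, the number $\ell$ is distributed as the length of the longest strictly decreasing subsequence in a uniformly random word of length $N$ on $d$ letters \cite{OW}. So $\Pr(\ell\geq j)\leq\binom Nj/j!\leq(e^2N/j^2)^j$. Take $j=\lceil3\sqrt N\rceil$.
\end{proof}

For $d\ll N\leq d^2/36$, this is at least $2N\log2$, which is much larger than $\Lambda$.

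\section{Discussion}

For large $d$, LR regions in standard tomography now have a threshold that is:
\begin{enumerate}
\item valid for every state and every choice of settings;
\item never above the $\chi^2$ value $d^2-1$, to leading order; and
\item the lowest possible, to leading order, outside one window of sample sizes.
\end{enumerate}

Lowering the threshold changes when the regions become informative. Every state satisfies $\sigma\leq\Id$, so $\lambda(\Id/d)\leq2N\log d$ for all data. With threshold $d^2$, the region therefore contains $\Id/d$ until $N$ exceeds $d^2/(2\log d)$, whatever was prepared. On the other hand, a region with threshold $t$ contains a given state $\sigma$ with probability at most
$$e^{t/4}\,\E\sqrt{\cL(\sigma)/\cL(\rho)}\leq e^{t/4-Nh^2}.$$
Here $h^2$ is one minus the Bhattacharyya overlap of the outcome distributions of $\rho$ and $\sigma$, averaged over copies. For a pure state measured in random bases, $h^2$ between it and $\Id/d$ tends to $1-\sqrt\pi/2$. With the threshold of Theorem~\ref{thm:few}, $O(d)$ copies exclude $\Id/d$.

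Theorems \ref{thm:few} and \ref{thm:many} also apply to process tomography, with $d$ the dimension of the Choi state. Their proofs use only that the candidates form an affine slice of state space, that this slice contains a positive definite state, and that outcome probabilities sum to one on it.

The closest earlier bounds come from online learning. If a sequential predictor has log-loss regret at most $R$ against all states, then $\Pr(\lambda>t)\leq e^{R-t/2}$. Predictive likelihood ratios of this kind underlie universal inference \cite{WRB} and anytime-valid tomography \cite{Cumitini}. Lin, Hsu and Li \cite{Lin} proved $R\leq2\sqrt{Nd\log d}+\log d$, so the scale $\sqrt{Nd}$ is implicit in their work. Regret $O(d^2\log N)$ is also achievable \cite{Tseng}, and that power of $d$ cannot be lowered \cite{LiTseng}. Those results allow adaptive settings, which mine do not. For fixed settings, Theorem~\ref{thm:main} removes the logarithms from both thresholds and identifies the constants. Christandl and Renner's regions \cite{CR} allow arbitrary joint measurements, and they pay a polynomial factor in $N$ as Lemma 1 of Ref.~\cite{RBK} does.

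A second line of work studies $\lambda$ directly. Scholten and Blume-Kohout \cite{Scholten} showed that positivity lowers its mean at rank-deficient states, as $N\to\infty$ and assuming isotropic Fisher information. A confidence region needs a bound that also covers full-rank states. Theorem~\ref{thm:few} shows that positivity helps there too, until $N$ is of order $d^3$. This is also the number of copies that single-copy tomography needs for constant trace-distance error \cite{Chen}. Agrawal \cite{Agrawal} proved $N$-independent tail and concentration bounds for multinomial data, and Guo and Richardson \cite{Guo} refined the tail bound. These depend on the number of outcomes, which can far exceed $d^2$. Finite-sample Wilks expansions \cite{Spokoiny} require local regularity. Chardon, Pathak and Zhivotovskiy \cite{Chardon} recently found the worst-case threshold for logistic regression up to constants. In three or more dimensions, it has an unavoidable logarithm of the sample size.

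Several techniques here are borrowed. Bounding the maximum likelihood through the gradient at another state is the idea behind the stopping rule of Glancy, Knill and Girard \cite{Glancy}. Leave-one-out analysis of log loss appears in Ref.~\cite{Mourtada}, and leverages are combined with logarithmic barriers in Refs.~\cite{Jezequel,Tseng}. Ref.~\cite{AdenAli} turns leave-one-out bounds into tail bounds by averaging over a suffix of the sample. The way the Marchenko--Pastur edge emerges in Eq.~\eqref{eq:loo} recalls the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Lemma~\ref{lem:conc} uses the standard entropy method \cite{BLM}.

Three questions remain open. First, for $N=\gamma d^3$ with $0<\gamma<4$, I have determined the threshold only within a factor of $2.1$. I expect the truth to be Eq.~\eqref{eq:var} optimized over $g$, but I have no proof. Second, the constants in Theorem~\ref{thm:many} make it useful only for large $d$, and its $d\log d$ term may be reducible to $O(d)$. That would put the universal threshold at most a bounded number of standard deviations above the $\chi^2$ value for complete tomography. Third, I do not know whether adaptive settings can raise the threshold above $\Lambda$ to leading order when $N\ll d^3$.

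\end{document}
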